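# Counting Down the Mistakes of Winnow: A Short Proof of Littlestone's Bounds

Claude

*Autonomous unpublished manuscript*

**Keywords:** On-line learning, mistake bounds, Winnow, monotone disjunctions, linear-threshold algorithms, potential functions

**Abstract.** Littlestone (1988) showed that WINNOW1, with multiplier $\alpha$ and threshold $\theta$, learns a $k$-literal monotone disjunction over $n$ attributes with at most $\alpha k(\log_\alpha\theta+1)+n/\theta$ mistakes. We prove this for the full range of parameters using a single quantity. It is non-negative by definition, starts no higher than the bound, and falls by at least one at every mistake. The proof needs no lemmas, no separate counts of the two kinds of mistakes, and no convexity. Changing the coefficients gives Littlestone's bound for WINNOW2 on linearly-separable functions, with one constant slightly improved.

## 1. Introduction

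The main theorem of Littlestone (1988), his Theorem 7, bounds the number of mistakes that WINNOW1 makes on a monotone disjunction. For a suitable threshold, the bound is logarithmic in the number of attributes. His Theorem 9 gives a corresponding bound for WINNOW2 on linearly-separable functions. In this paper we prove both by the same short argument.

Define the *headroom* of a weight to be the number of promotions needed to lift it above the threshold. For WINNOW1 we follow the quantity

$$\frac{\text{total weight}}{\theta}\;+\;\alpha\cdot(\text{total headroom of the relevant weights}).$$

Its two terms account for the two terms of the mistake bound, and the proof consists of checking that each mistake lowers it by at least one.

Earlier proofs are mainly of two kinds. The first kind counts the two types of mistakes separately. Littlestone (1988) shows that no weight ever exceeds $\alpha\theta$, that promotions force some relevant weight to be large, and that the total weight limits the number of eliminations in terms of the number of promotions. He then combines the three statements. The shortest versions known to us, such as those given for particular parameters by Chan (2021) and, with halving in place of elimination, by Blum (1998), streamline these steps. They still prove one bound for each type of mistake and substitute the first into the second. For WINNOW2 on general targets each count is bounded in terms of the other, and the original proof runs to several pages.

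The second kind follows a single measure of progress, typically a relative entropy between a comparison vector and the weights (Littlestone, 1989, 1991; Auer & Warmuth, 1998). Grove, Littlestone, and Schuurmans (2001) give a general construction of such measures, and Sabato, Shalev-Shwartz, Srebro, Hsu, and Zhang (2015) obtain related guarantees from regret bounds. An entropy proof requires a suitably scaled comparison vector and a convexity inequality to show that the measure is non-negative.

Our proof borrows from both. The observations about what one update does to the total weight and to the relevant weights are Littlestone's. The idea of adding a linear term to a logarithmic one comes from the entropy proofs. Our contribution is to use headroom, which is a logarithm rounded and cut off at zero, as the second term. Non-negativity then needs no proof, and the initial value gives the theorem with its original constants. We have not seen the argument in this form elsewhere.

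## 2. The setting

A target function $f:X\to\{0,1\}$, with $X\subseteq\{0,1\}^n$, is fixed but unknown to the learner. In each *trial* the learner sees an instance $x\in X$, predicts $f(x)$, and then finds out whether it has made a *mistake*. The instances may be chosen by an adversary.

Both algorithms have two parameters, a multiplier $\alpha>1$ and a threshold $\theta>0$. They keep non-negative weights $w_1,\dots,w_n$, all initially 1. In a given trial we call attribute $i$ and its weight *active* if $x_i=1$. We write

$$s=\sum_{i=1}^n w_ix_i \qquad\text{and}\qquad W=\frac1\theta\sum_{i=1}^n w_i ,$$

where $s$ is always computed before the update. Thus $W$ starts at $n/\theta$, and multiplying the active weights by $\lambda$ adds $(\lambda-1)s/\theta$ to $W$.

## 3. The bound for disjunctions

**Definition 1** A *$k$-literal monotone disjunction* is a function $f(x)=\bigvee_{i\in R}x_i$, where $R\subseteq\{1,\dots,n\}$ has $k$ elements. The attributes in $R$ and their weights are called *relevant*.

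**Algorithm 1 (WINNOW1; Littlestone, 1988)**

Predict 1 if $s>\theta$ and 0 otherwise. After a mistake, update the active weights as in Table 1. No other changes are made.

*Table 1.* The updates of WINNOW1.

| name | occurs when | active weights are multiplied by |
|---|---|---|
| promotion | $s\le\theta$ and $f(x)=1$ | $\alpha$ |
| elimination | $s>\theta$ and $f(x)=0$ | $0$ |

**Theorem 1 (Littlestone, 1988, Theorem 7)** *Let $\alpha>1$ and $\theta\ge1/\alpha$. On every sequence of instances labeled by a $k$-literal monotone disjunction,* WINNOW1 *makes at most*

$$\alpha k(\log_\alpha\theta+1)+\frac n\theta$$

*mistakes.*

The choice $\alpha=2$, $\theta=n/2$ gives the familiar bound $2k\log_2n+2$. The proof uses one more definition.

**Definition 2** The *headroom* $h(w)$ of a weight $w>0$ is the least integer $j\ge0$ such that $\alpha^jw>\theta$.

Thus a positive weight that is at most $\theta$ loses exactly one unit of headroom when multiplied by $\alpha$. For $\theta\ge1/\alpha$, the initial headroom is

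$$h(1)=\lfloor\log_\alpha\theta\rfloor+1\le\log_\alpha\theta+1. \tag{1}$$

PROOF OF THEOREM 1: An elimination requires $f(x)=0$, so it touches no relevant weight. The relevant weights therefore stay positive, and we may define

$$\Phi=W+\alpha\sum_{i\in R}h(w_i)\;\ge\;0 .$$

By (1), $\Phi$ starts no higher than the claimed bound. It suffices to show that each mistake lowers $\Phi$ by at least 1.

- An elimination lowers $W$ by $s/\theta\ge1$ and leaves the sum unchanged.
- A promotion raises $W$ by $(\alpha-1)s/\theta\le\alpha-1$. Since $f(x)=1$, some relevant weight is active. Every such weight is at most $s\le\theta$, so it loses a unit of headroom. Hence $\Phi$ falls by at least $\alpha-(\alpha-1)=1$. ∎

## 4. The bound for linearly-separable functions

**Definition 3** Let $0<\delta\le1$. Numbers $\mu_1,\dots,\mu_n\ge0$ *separate $f$ with gap $\delta$* if, for every $x\in X$,

$$\sum_{i=1}^n\mu_ix_i\ge1\ \text{ when } f(x)=1,\qquad \sum_{i=1}^n\mu_ix_i\le1-\delta\ \text{ when } f(x)=0 .$$

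The functions that can be separated in this way form Littlestone's class $F(X,\delta)$.

**Algorithm 2 (WINNOW2; Littlestone, 1988)**

Proceed as in WINNOW1, but replace each elimination by a *demotion*, which divides the active weights by $\alpha$.

**Theorem 2 (Littlestone, 1988, Theorem 9)** *Let $\mu_1,\dots,\mu_n$ separate the target function with gap $\delta$, and let $\alpha=1+\delta/2$ and $\theta\ge1$. On every sequence of instances from $X$,* WINNOW2 *makes at most*

$$\frac{8}{\delta^2}\,\frac n\theta+\left(\frac5\delta+\frac{12.5\ln\theta}{\delta^2}\right)\sum_{i=1}^n\mu_i$$

*mistakes.*

The original statement has 14 in place of 12.5. The only further property of headroom that we need is $h(w/\alpha)\le h(w)+1$, which holds because one multiplication undoes one division.

PROOF OF THEOREM 2: All weights stay positive. Put

$$H=\sum_{i=1}^n\mu_ih(w_i),\qquad \Phi=\frac8{\delta^2}\,W+\left(\frac4\delta+1\right)H\;\ge\;0 .$$

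A promotion raises $W$ by at most $\alpha-1=\delta/2$. Each active weight is at most $s\le\theta$ and loses a unit of headroom, so $H$ falls by $\sum_i\mu_ix_i\ge1$. Hence $\Phi$ falls by at least

$$\left(\frac4\delta+1\right)-\frac4\delta=1 .$$

A demotion lowers $W$ by at least $1-1/\alpha=\frac{\delta/2}{1+\delta/2}\ge\frac\delta2\left(1-\frac\delta2\right)$. Each active weight gains at most a unit of headroom, so $H$ rises by at most $\sum_i\mu_ix_i\le1-\delta$. Hence $\Phi$ falls by at least

$$\left(\frac4\delta-2\right)-\left(\frac4\delta+1\right)(1-\delta)=1+\delta .$$

The number of mistakes is therefore at most the initial value of $\Phi$, which by (1) is at most

$$\frac8{\delta^2}\,\frac n\theta+\left(\frac4\delta+1\right)\left(1+\frac{\ln\theta}{\ln\alpha}\right)\sum_{i=1}^n\mu_i .$$

The stated form follows because $\ln\theta\ge0$, $\ 4/\delta+1\le5/\delta$, and, by concavity of the logarithm, $\ln(1+\delta/2)\ge\delta\ln(3/2)\ge2\delta/5$. ∎

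## 5. Conclusion

Each mistake bound follows from one non-negative quantity and one check for each type of update. Compared with the counting proofs, we keep the observation that a weight being promoted is at most $\theta$, but use it only within a single trial. We do not maintain an upper bound on the weights, count the types of mistakes, or combine inequalities between the counts. For WINNOW1, whose usual proof was already short, the saving is in the number of steps more than in length. For WINNOW2 it also removes most of the calculation.

Compared with an entropy proof, headroom makes the convexity inequality unnecessary and preserves the constants of Theorem 1. To see the difference, consider the unnormalized relative entropy

$$D=\sum_{i=1}^n\left(u_i\ln\frac{u_i}{w_i}-u_i+w_i\right),$$

where $u_i=\alpha\theta/\ln\alpha$ for $i\in R$, and where for $i\notin R$ we take $u_i=0$ and read the summand as $w_i$. This scaling makes $D/\theta$ fall by at least one at each mistake of WINNOW1. Its initial value, however, is

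$$\frac n\theta+\alpha k\bigl(\log_\alpha\theta+1-\log_\alpha(e\ln\alpha)\bigr),$$

which exceeds the bound of Theorem 1 whenever $k\ge1$ and $1<\alpha<e^{1/e}$.

Finally, the one-step checks do not depend on how the current weights were reached. The initial weights and the lower bounds on $\theta$ enter only in estimating the starting value of $\Phi$. For either algorithm, then, the current value of $\Phi$ bounds the number of mistakes still to come, for any positive initial weights, any $\theta>0$, and either prediction when $s=\theta$.
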